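\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Property}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\B}{\mathcal{B}}

\title{The \textit{t}-List: Breakdown Points Beyond One Half, with Some Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The breakdown point measures how much contamination an estimator can withstand. Chakraborty, Paul and Das showed that the minimum $t$-divergence functional withstands any fraction below $1/2$ of asymptotically singular contamination. We extend this functional to a ranked sequence, the $t$-list. For every $L$ at once, its first $L$ entries have the optimal breakdown point $L/(L+1)$ under arbitrary contamination. One of them overlaps the true distribution by an amount that is optimal, in the worst case over models, up to an absolute constant. For $n$ observations, we prove that a sample version withstands any fraction below $L/(L+1)-\kappa L/(2n)$ of adversarially added points. Here $\kappa$ is at most twice the VC dimension of the likelihood ratio sets. Finally, for normal regression with $p$ coefficients we may take $\kappa=p-1$, and no list of length $L$ withstands even one more outlier when $n\ge\kappa L(L+1)/2$.
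\end{abstract}

\section{Introduction}
A robust estimator should remain informative when part of the data is replaced by noise. For a single estimate this is possible only while the genuine observations form a majority. A short list of estimates can survive much more. In this paper we determine how much more, for a list built from the $t$-entropy.

\subsection{A Brief History of Breakdown Results}
The breakdown point is due to \citet{hampel}, and its finite-sample form to \citet{dh}. Equivariant estimators cannot withstand a fraction $\frac12-\frac{\kappa}{2n}$ of outliers. Here $\kappa=p-1$ for regression with $p$ coefficients \citep{rousseeuw}, and $\kappa=d$ for scatter in $\mathbb R^d$ \citep{davies}. \citet{dl} showed that minimum distance functionals have nearly optimal bias, and \citet{hs} gave general lower bounds. Minimax rates for a normal mean near the level $1/2$ were obtained by \citet{pn}.

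For minimum divergence functionals, \citet{simpson} and \citet{pb} obtained the value $1/2$ when the contamination becomes singular to the model. \citet{cpd} introduced the $t$-divergence
\[
D_t(H\|F)=\int h\tan^{-1}(h/f)\,d\mu-\frac\pi4
\]
and proved the same bound for it in their Theorem 2. Wider families of divergences are treated by \citet{roy23,roy26}, again under singularity assumptions and up to the level $1/2$.

Estimation by lists goes back to \citet{bbv} and \citet{csv}. With a known fraction $\alpha$ of genuine observations, lists of length $O(1/\alpha)$ suffice for a normal mean \citep{dks} and for regression \citep{kkk}. \citet{ik} treat normal distributions with unknown covariance. \citet{dmitriev} need only a lower bound on $\alpha$ for mean estimation. It is well known that a length of about $1/\alpha$ is necessary. Table \ref{tab} compares some of these guarantees with ours.

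\begin{table}[ht]
\centering
\caption{Some Guarantees Against a Fraction $\epsilon=1-\alpha$ of Contamination}\label{tab}
\resizebox{\textwidth}{!}{
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Result}&\textbf{Setting}&\textbf{List length}&\textbf{Range of $\epsilon$}\\ \hline
\citet{cpd}&population, singular contamination&$1$&$\epsilon<\frac12$\\ \hline
\citet{rousseeuw}, \citet{davies}&sample, regression or scatter&$1$&$\epsilon<\frac12-\frac{\kappa}{2n}$\\ \hline
\citet{dks}&normal mean, $\alpha$ given&$O(1/\alpha)$&$\epsilon<1$\\ \hline
Theorem \ref{t:pop}&population, any contamination&all $L$ at once&$\epsilon<\frac{L}{L+1}$\\ \hline
Theorem \ref{t:fin}&sample, any VC model&all $L$ at once&$\epsilon<\frac{L}{L+1}-\frac{\kappa L}{2n}$\\ \hline
\end{tabular}}
\end{table}

\paragraph{Motivation} The level of contamination is rarely known. We therefore want one ranking, headed by the usual estimate, in which every initial segment has the best breakdown point for its length. The obvious scheme is to fit, remove what has been fitted, and repeat, as in sequential versions of RANSAC. The difficulty is to remove enough. A wrong fit that beats the true parameter must cost the adversary as much mass as the genuine data have. The inverse tangent allows this: it suffices to remove the part of the data below twice the fitted density (Lemma \ref{l:cut}).

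Our contributions are the following.
\begin{itemize}
\item We define the $t$-list, whose first entry is the $t$-functional, and prove that its first $L$ entries have breakdown point $L/(L+1)$ with no assumption on the contamination (Theorems \ref{t:pop} and \ref{t:opt}). The case $L=1$ contains Theorem 2 of \citet{cpd}.
\item We give a sample version that needs no density estimate. Its first entry is consistent (Theorem \ref{t:cons}). Its first $L$ entries withstand any fraction below $L/(L+1)-\kappa L/(2n)$ (Theorem \ref{t:fin}).
\item We prove that this threshold is exact for normal regression, among all list estimators, equivariant or not (Theorem \ref{t:exact}).
\end{itemize}
Several ingredients are borrowed. Counting nearly disjoint pieces of the data is the idea of the bound of \citet{johnson}, and is used by \citet{dks}. Comparing the data with the model on likelihood ratio sets is due to \citet{yatracos}. Formula \eqref{e:rep} is an instance of the integral representation of $f$-divergences \citep{lv}.

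\section{Background}
\subsection{Measures and the \textit{t}-Divergence}
Let $\{F_\theta:\theta\in\Theta\}$ be a family of distributions with densities $f_\theta$ with respect to $\mu$. For finite measures, $|R|$ is the total mass of $R$, and $R\wedge Q$ is the largest measure below both $R$ and $Q$. The \emph{overlap} of two parameters is
\[
\omega(\theta,\theta')=|F_\theta\wedge F_{\theta'}|,
\]
which is one minus their total variation distance. Put
\[
\phi(x)=x\tan^{-1}(1/x),\qquad \nu(du)=\frac{2\,du}{(1+u^2)^2}\quad(u>0).
\]
We have $\phi(0)=0$, $\phi'(\infty)=0$ and $\phi''(x)=-2/(1+x^2)^2$. Hence $\phi(x)=\int\min(x,u)\,\nu(du)$. Since $\tan^{-1}(h/f)+\tan^{-1}(f/h)=\pi/2$, it follows that
\begin{equation}\label{e:rep}
D_t(H\|F)=\frac\pi4-\int|H\wedge uF|\,\nu(du).
\end{equation}
This formula makes sense for every distribution $H$. The $t$-functional minimizes it over $F=F_\theta$.

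\subsection{Contamination and Breakdown}
At the population level we observe $H=(1-\epsilon)F_{\theta_0}+\epsilon K$, where $K$ is any distribution. We always write $\alpha=1-\epsilon$. When $\Theta\subset\mathbb R^p$, a list $T_1,\dots,T_L$ \emph{breaks down} at level $\epsilon$ if
\[
\sup_K\min_{j\le L}|T_j(H)-\theta_0|=\infty.
\]
The usual assumptions on the model and on a contaminating sequence $K_n$ are these.
\begin{itemize}
\item[A1.] $|F_{\theta_0}\wedge K_n|\to0$.
\item[A2.] $|F_\theta\wedge K_n|\to0$ uniformly on bounded sets of $\theta$.
\item[A3.] $\omega(\theta,\theta_0)\to0$ as $|\theta|\to\infty$.
\end{itemize}
As printed in \citet{cpd}, A3 has the contaminating density in place of the true one. Their proof uses the form above, which is that of \citet{pb}. In this form it concerns only the model.

At the sample level, $m\ge1$ \emph{clean} observations are drawn independently from $F_{\theta_0}$. An adversary sees them and adds $n-m$ arbitrary points. We observe the empirical measure $H$ of all $n$ points, and we do not know $\alpha=m/n$.

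\section{Definition and Properties of the \textit{t}-List}
\subsection{Formulation of the list}
One definition covers both levels. An \emph{envelope} assigns to each $\theta$ and each measurable set $B$ a function $u\mapsto c_\theta(u,B)$ on $[0,\infty)$. This function is nonnegative, nondecreasing and concave, or identically $+\infty$. It bounds the mass that a component of size $u$ from $F_\theta$ may put on $B$. We also fix an allowance $\sigma\ge0$ and an optimization tolerance $\tau\in[0,1)$.

\begin{defn}
A measure $S$ is $(\theta,u)$-admissible at step $j$ if $|S|\le u$ and $S(B)\le c_\theta(u+(j-1)\sigma,B)$ for all $B$.
\end{defn}

\begin{defn}\label{d:list}
Let $R_0=H$ and $w_1=1$. At step $j$, put
\begin{align*}
M_{j,\theta}(u)&=\sup\{|S|: S\le R_{j-1},\ S\text{ is $(\theta,u)$-admissible at step }j\},\\
A_j(\theta)&=\frac1{w_j}\int M_{j,\theta}(w_ju)\,\nu(du).
\end{align*}
Choose $T_j$ with $A_j(T_j)\ge(1-\tau)\sup_\theta A_j(\theta)$, and choose $S_j$ attaining $M_{j,T_j}(2w_j)$. Set $R_j=R_{j-1}-S_j$ and $w_{j+1}=|S_j|$. If $S_j=0$, put $T_i=T_j$, $S_i=0$ and $w_i=0$ for all $i>j$. The sequence $T_1,T_2,\dots$ is a $t$-list.
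\end{defn}

\begin{ex}\label{x:pop}\normalfont
The \emph{population $t$-list} has $c_\theta(u,B)=uF_\theta(B)$ and $\sigma=0$. Then $M_{j,\theta}(u)=|R_{j-1}\wedge uF_\theta|$ and $S_j=R_{j-1}\wedge2w_jF_{T_j}$. By \eqref{e:rep}, $A_1(\theta)=\pi/4-D_t(H\|F_\theta)$. So $T_1$ is the $t$-functional when $\tau=0$. A positive $\tau$ is needed only if the suprema are not attained.
\end{ex}

\subsection{Properties of the list}
We begin with two lemmas, which are proved in Appendix \ref{a1}.

\begin{lem}\label{l:phi}
For $x,\gamma,\tau\in[0,1]$ we have $\phi(x)\le(1-\gamma/7)\,\phi((1+\gamma)x)$ and $\phi((1-\tau)^3x)\le(1-\tau)\,\phi(x)$.
\end{lem}

\begin{lem}\label{l:cut}
Let $N$ be nondecreasing and concave on $[0,\infty)$, with $0\le N(u)\le u$. If $x\in[0,1]$ and $\int N\,d\nu\ge\phi(x)$, then $N(2)\ge x$.
\end{lem}

Since $H=R_j+S_1+\dots+S_j$, every measure $I\le H$ satisfies
\begin{equation}\label{e:basic}
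|I\wedge R_j|\ge|I|-\sum_{i\le j}|I\wedge S_i|.\qquad\text{Also,}\quad\sum_jw_j\le2.
\end{equation}
The first two properties concern a step with $w_j>0$. They say that admissible mass produces a high score, and that a high score forces the removal of mass.

\begin{prop}\label{p:score}
If $I\ne0$ is $(\theta,|I|)$-admissible at step $j$, then
\[
A_j(\theta)\ge\frac{|I\wedge R_{j-1}|}{|I|}\,\phi\Big(\frac{|I|}{w_j}\Big).
\]
\end{prop}
\begin{proof}
The measure $\min(1,u/|I|)\,(I\wedge R_{j-1})$ is $(\theta,u)$-admissible. For $u\le|I|$ this holds because the envelope is concave and nonnegative, and for $u\ge|I|$ because it is nondecreasing. Thus $M_{j,\theta}(u)\ge\min(|I|,u)\,|I\wedge R_{j-1}|/|I|$. Now integrate.
\end{proof}

\begin{prop}\label{p:mass}
If $x\in[0,1]$ and $A_j(T_j)\ge\phi(x)$, then $|S_j|\ge xw_j$.
\end{prop}
\begin{proof}
A convex combination of admissible measures is admissible at the same combination of their levels $u$. So $M_{j,\theta}$ is concave, and it is clearly nondecreasing. Apply Lemma \ref{l:cut} to $N(u)=M_{j,T_j}(w_ju)/w_j$.
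\end{proof}

The next property shows that the first $L$ pieces cannot avoid a genuine component of mass above $1/(L+1)$.

\begin{prop}\label{p:margin}
(Margin) Let $b=1/(L+1)$, $0<\Delta\le b$ and $\tau\le\Delta/28$. Let $I\le H$ have mass $a=b+\Delta$, with $I(B)\le c_{\theta_0}(a,B)$ for all $B$. Put $\ell_j=\sum_{i\le j}|I\wedge S_i|$. If $\ell_{j-1}\le\Delta/8$, then $w_1,\dots,w_{j+1}\ge b$. Moreover, $\ell_L>\Delta/8$.
\end{prop}
\begin{proof}
Let $\gamma=\Delta/b\in(0,1]$. Then $\tau\le\gamma/56$ and $\Delta/a\le\gamma$. We use induction, starting from $w_1=1$. Suppose that $w_j\ge b$ and $\ell_{j-1}\le\Delta/8$, and put $x=b/w_j\le1$. Property \ref{p:score}, \eqref{e:basic} and Lemma \ref{l:phi} give
\[
A_j(T_j)\ge(1-\tau)(1-\gamma/8)\,\phi((1+\gamma)x)\ge(1-\gamma/7)\,\phi((1+\gamma)x)\ge\phi(x).
\]
By Property \ref{p:mass}, $w_{j+1}=|S_j|\ge b$. This proves the first claim. If $\ell_L\le\Delta/8$, we reach the contradiction
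\[
1=\sum_{j\le L}|S_j|+|R_L|\ge Lb+a-\Delta/8>1.\qedhere
\]
\end{proof}

With a positive allowance $\sigma$, the count can be made with no loss of constants.

\begin{prop}\label{p:exact}
(Exact count) Let $I\le H$ have mass $\alpha$, with $I(B)\le c_{\theta_0}(\alpha,B)$ for all $B$. If $|I\wedge S_j|\le k\le\sigma$ for all $j\le L$, then
\[
(1-\tau)^{3L}\Big[(L+1)\alpha-k\binom{L+1}2\Big]\le1.
\]
\end{prop}
\begin{proof}
Put $\zeta=(1-\tau)^3$ and $a_j=|I\wedge R_j|$. The $a_j$ are nonincreasing, and $a_j\ge\alpha-jk$ by \eqref{e:basic}. In particular $a_{j-1}+(j-1)\sigma\ge\alpha$. Hence $I\wedge R_{j-1}$ is $(\theta_0,a_{j-1})$-admissible at step $j$.

We show by induction that $|S_j|\ge\zeta^ja_{j-1}$. We may assume $a_{j-1}>0$. The induction hypothesis, or $w_1=1$, gives $x:=\zeta^{j-1}a_{j-1}/w_j\le1$. Property \ref{p:score}, applied to $I\wedge R_{j-1}$, and Lemma \ref{l:phi} give
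\[
A_j(T_j)\ge(1-\tau)\,\phi(a_{j-1}/w_j)\ge(1-\tau)\,\phi(x)\ge\phi(\zeta x).
\]
Property \ref{p:mass} completes the induction. Finally,
\[
1=\sum_{j\le L}|S_j|+|R_L|\ge\zeta^L\sum_{j=0}^La_j\ge\zeta^L\sum_{j=0}^L(\alpha-jk).\qedhere
\]
\end{proof}

\section{Application to the \textit{t}-Functional}
The following theorem gives the robustness of the population $t$-list. Its first part needs no assumption on the model.

\begin{thm}\label{t:pop}
Let $L\ge1$, $0<\Delta\le\frac1{L+1}$, $\epsilon\le\frac L{L+1}-\Delta$ and $\tau\le\Delta/28$. Consider a population $t$-list of $H=(1-\epsilon)F_{\theta_0}+\epsilon K$.
\begin{enumerate}
\item For every $K$, $\ \max_{j\le L}\omega(T_j,\theta_0)>\Delta/48$.
\item Under A3, the list $T_1,\dots,T_L$ does not break down. So with exact maximization its breakdown point is at least $L/(L+1)$.
\item Under A2 and A3, with $K=K_n$ and $\tau=\tau_n\to0$, we have $\max_{j\le L}\omega(T_j,\theta_0)\to1$.
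\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Proof of part (1):} Let $a=\frac1{L+1}+\Delta\le\alpha$ and $I=aF_{\theta_0}$. Since $S_j\le2w_jF_{T_j}$,
\begin{equation}\label{e:ov}
|I\wedge S_j|\le(a+2w_j)\,\omega(T_j,\theta_0).
\end{equation}
Also $\sum_{j\le L}(a+2w_j)\le6$. Property \ref{p:margin} therefore gives $6\max_{j\le L}\omega(T_j,\theta_0)>\Delta/8$.

\textbf{Proof of part (2):} By A3, the set $\{\theta:\omega(\theta,\theta_0)>\Delta/48\}$ is bounded.

\textbf{Proof of part (3):} Every subsequence has a further subsequence along which each of $T_1,\dots,T_L$ is bounded or tends to infinity. Let $T_j$ be the first bounded entry, which exists by part (2). By A3 and the argument for \eqref{e:ov}, $|\alpha F_{\theta_0}\wedge S_i|\to0$ for $i<j$. By Property \ref{p:margin}, eventually $\frac1{L+1}\le w_j\le1$. So $x=\alpha/w_j$ stays in a compact subset of $(0,\infty)$.

Property \ref{p:score} gives $A_j(T_j)\ge\phi(x)-o(1)$. On the other hand, $R_{j-1}\le\alpha F_{\theta_0}+K_n$, so
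\[
A_j(T_j)\le\int|xF_{\theta_0}\wedge uF_{T_j}|\,\nu(du)+|K_n\wedge F_{T_j}|\int\max(L+1,u)\,\nu(du).
\]
The last term tends to zero by A2. Therefore
\[
\int\big[\min(x,u)-|xF_{\theta_0}\wedge uF_{T_j}|\big]\,\nu(du)\to0.
\]
The integrand is nonnegative and $1$-Lipschitz in $u$, and it equals $x(1-\omega(T_j,\theta_0))$ at $u=x$. Hence $\omega(T_j,\theta_0)\to1$.
\end{proof}

Neither the level $L/(L+1)$ nor the order of the overlap can be improved, even by a list that knows $L$ and $\epsilon$. The first part below is the standard mixture argument.

\begin{thm}\label{t:opt}
\begin{enumerate}
\item If $\Theta\subset\mathbb R^p$ is unbounded and $\epsilon\ge\frac L{L+1}$, every list functional of length $L$ has $\sup_{\theta_0,K}\min_j|T_j-\theta_0|=\infty$.
\item Let $\epsilon=\frac L{L+1}-\Delta$ with $0<\Delta\le\frac1{L+1}$. There is a model in which every list functional of length $L$ has $\max_j\omega(T_j,\theta_0)\le4\Delta$ for some $\theta_0$ and $K$.
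\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Proof of part (1):} Take $L+1$ parameters at mutual distances above $2r$. Their equal mixture is an $\epsilon$-contamination of each of them. A list of length $L$ misses one of them by more than $r$, and $r$ is arbitrary.

\textbf{Proof of part (2):} Let the sample space consist of the subsets of $\{0,\dots,L\}$ of size one or two. Put $\omega_0=2\Delta/(\alpha L)$, so that $\omega_0\le\min(4\Delta,1/L)$. For $0\le i\le L$, let $F_i$ give mass $\omega_0$ to each pair containing $i$, and the remaining mass to $\{i\}$. The function $\alpha\max_if_i$ has total mass $\alpha[L+1-\binom{L+1}2\omega_0]=1$. It is therefore an $\epsilon$-contamination of every $F_i$. The list omits some $i$, and all pairwise overlaps equal $\omega_0$.
\end{proof}

\section{Application to Finite Samples}\label{s:fin}
Let $\B$ consist of the sets $\{f_\theta>uf_{\theta'}\}$, for $\theta,\theta'\in\Theta$ and $u>0$, together with their complements. We assume that its Vapnik--Chervonenkis (VC) dimension is at most an integer $V\ge1$, and that the usual measurability conditions for suprema over $\B$ hold.

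The finite-sample threshold depends on how many observations can look typical for two nearly singular members of the model.

\begin{defn}\label{d:cap}
The model has sharing index at most $\kappa$ if, for every $n$ and $\beta\in(0,1)$, there are $\eta>0$ and caps $k_\theta(B)\in[0,\infty]$ with the following properties.
\begin{enumerate}
\item For each $\theta$, with probability at least $1-\beta/2$, a sample of size $n$ from $F_\theta$ has at most $k_\theta(B)$ points in every set $B$.
\item If $\omega(\theta,\theta')\le\eta$, any measure $S$ with $S(B)\le\min\{k_\theta(B),k_{\theta'}(B)\}$ for all $B$ has $|S|\le\kappa$.
\end{enumerate}
Caps that we do not specify are infinite.
\end{defn}

The two lemmas of this section are proved in Appendix \ref{a2}.

\begin{lem}\label{l:vc}
The sharing index is at most $2V$, with $\eta$ depending only on $n$, $V$ and $\beta$.
\end{lem}

Fix $\beta$, a bound $\kappa\le2V$ on the sharing index, and corresponding caps and $\eta$. Put
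\[
\delta^2=\frac4n\Big(V\log(2n+1)+\log\frac{16}\beta\Big),\qquad\sigma=\delta^2,\qquad\tau=\frac1{56n^2}.
\]
The \emph{sample $t$-list} is given by Definition \ref{d:list} with the following envelope. For $B\in\B$ and $y=F_\theta(B)$,
\begin{equation}\label{e:env}
c_\theta(u,B)=\min\Big\{uy+\delta\sqrt{u\min(y,1-y)}+\delta^2,\ \frac{k_\theta(B)}n\Big\}.
\end{equation}
For all other sets, $c_\theta(u,B)=k_\theta(B)/n$. The list depends on neither $m$ nor $L$.

\begin{lem}\label{l:good}
Let $I$ put mass $1/n$ on each clean observation. There is an event $E$ of probability at least $1-\beta$, determined by the clean sample, on which $I(B)\le c_{\theta_0}(\alpha,B)$ for all $B$.
\end{lem}

\subsection{Existence and Consistency of the Sample \textit{t}-List}
We first check that the head of the list is a good estimator in its own right. No compactness or continuity is needed. Rates of this kind are known for other estimators \citep{bbs,cl}.

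\begin{thm}\label{t:cons}
A sample $t$-list exists for every data set. On $E$, whatever points are added,
\[
D_t(F_{\theta_0}\|F_{T_1})\le C\big(\epsilon+\delta^2\log^2(4n)\big),
\]
where $C$ is an absolute constant.
\end{thm}
\begin{proof}
The $T_j$ exist because $\tau>0$ and $0\le A_j\le1$. The $S_j$ exist because the admissible measures below $R_{j-1}$ form a nonempty compact set of finite dimension.

Write $T=T_1$. Property \ref{p:score} gives
\[
A_1(T)\ge(1-\tau)\,\phi(\alpha)\ge\frac\pi4-\frac\pi2\epsilon-\tau.
\]
Let $B_u=\{f_{\theta_0}>uf_T\}$. Let $v_u\le1$ be the smaller of the masses that $F_{\theta_0}+F_T$ gives to $B_u$ and $B_u^c$. On $E$,
\[
M_{1,T}(u)\le c_T(u,B_u)+I(B_u^c)+\epsilon\le|F_{\theta_0}\wedge uF_T|+\delta(1+\sqrt u)\sqrt{v_u}+2\delta^2+\epsilon.
\]
Put $\rho^2=\int(f_{\theta_0}-f_T)^2/(f_{\theta_0}+f_T)\,d\mu\le2$. We have $|f_{\theta_0}-f_T|\ge\frac{|u-1|}{u+1}(f_{\theta_0}+f_T)$ on $B_u$ if $u>1$, and on $B_u^c$ if $u<1$. Hence $\sqrt{v_u}\le\min\{1,\rho(u+1)/|u-1|\}$. Integrating against $\nu$ and using \eqref{e:rep}, we obtain
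\begin{equation}\label{e:D}
D:=D_t(F_{\theta_0}\|F_T)\le C'\big(\epsilon+\delta^2+\delta\rho\log(4/\rho)\big)
\end{equation}
with $C'$ absolute.

Next, $D$ is the $f$-divergence generated by $\psi(x)=\phi(1)+\phi'(1)(x-1)-\phi(x)$. The ratio $\psi(x)(x+1)/(x-1)^2$ extends to a positive continuous function on $[0,\infty]$. So $D\ge c\rho^2$ for an absolute $c>0$. If $\rho\le1/n$, the last term of \eqref{e:D} is $O(\delta^2)$. Otherwise it is at most $\delta\sqrt{D/c}\,\log(4n)$, and we solve the resulting quadratic inequality for $\sqrt D$.
\end{proof}

\subsection{Robustness of the Sample \textit{t}-List}
\begin{thm}\label{t:fin}
On $E$, the following hold simultaneously for all $L\le n$ and all choices of the added points.
\begin{enumerate}
\item We have $\max_{j\le L}\omega(T_j,\theta_0)>\eta$ whenever
\begin{equation}\label{e:thr}
\epsilon<\frac L{L+1}-\frac{\kappa L}{2n}.
\end{equation}
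In particular, this holds whenever $\epsilon<\frac L{L+1}-\frac{VL}n$.
\item If $\epsilon\le\frac L{L+1}-\Delta$ and $48L\delta^2\le\Delta\le\frac1{L+1}$, then $\max_{j\le L}\omega(T_j,\theta_0)>\Delta/168$.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Proof of part (1):} Condition \eqref{e:thr} says that $(L+1)m-\kappa\binom{L+1}2>n$. We take $\kappa$ to be an integer throughout, so the left side is at least $n+1$.

Suppose that $\omega(T_j,\theta_0)\le\eta$ for all $j\le L$. The measure $n(I\wedge S_j)$ obeys the caps of both $\theta_0$ and $T_j$. Hence $|I\wedge S_j|\le\kappa/n\le\sigma$. Property \ref{p:exact} now gives
\[
1\ge(1-3L\tau)\,\frac{n+1}n\ge\Big(1-\frac3{56n}\Big)\Big(1+\frac1n\Big)>1,
\]
a contradiction.

\textbf{Proof of part (2):} Let $a=\frac1{L+1}+\Delta\le\alpha$ and $I'=(a/\alpha)I$. By concavity, $I'(B)\le c_{\theta_0}(a,B)$ for all $B$. For $B\in\B$, \eqref{e:env} implies $c_\theta(u,B)\le\frac32(uF_\theta(B)+\delta^2)$. The set $B_j=\{f_{\theta_0}>f_{T_j}\}$ satisfies $F_{T_j}(B_j)+F_{\theta_0}(B_j^c)=\omega(T_j,\theta_0)$. Therefore
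\[
|I'\wedge S_j|\le S_j(B_j)+I'(B_j^c)\le\tfrac32\big(2w_j+(j-1)\delta^2+a\big)\,\omega(T_j,\theta_0)+3\delta^2.
\]
The factors in large parentheses sum to at most $6+L^2\delta^2\le7$. Since $\tau\le\Delta/28$, Property \ref{p:margin} yields
\[
\frac\Delta8<\frac{21}2\max_{j\le L}\omega(T_j,\theta_0)+\frac\Delta{16}.\qedhere
\]
\end{proof}

The constant $\eta$ in part (1) does not depend on $\theta_0$ or on the outliers, but it may be very small. Part (2) recovers the optimal order of overlap from Theorem \ref{t:opt} once the margin $\Delta$ is of order $LV\log n/n$, for fixed $\beta$.

\section{Application to Regression and Scatter}
\subsection{Two Normal Models}
In both models below the ratio sets are defined by quadratic inequalities, so $V$ is finite. We take $V$ large enough that $\kappa\le2V$.

\begin{ex}\label{x:reg}\normalfont
(Regression) Let $F_\theta$ be the law of $(z,y)$, where $z\sim N(0,I_p)$ with $p\ge2$, and $y=\theta^\top z+\xi$ with $\xi\sim N(0,1)$ independent of $z$. Here
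\[
\omega(\theta,\theta')=2\,\mathbb E\,\Phi\big(-|(\theta-\theta')^\top z|/2\big),
\]
which decreases strictly to zero as a function of $|\theta-\theta'|$.

We may take $\kappa=p-1$. Put the cap $0$ on $\{|y-\theta^\top z|>r\}$, and the cap $p-1$ on every slab $\{|v^\top z|\le s\}$ with $|v|=1$. Almost surely, any $p$ design vectors are linearly independent. So condition 1 of Definition \ref{d:cap} holds for large $r$ and small $s$, uniformly in $\theta$. A measure obeying the caps of $\theta$ and $\theta'$ is concentrated on $\{|(\theta-\theta')^\top z|\le2r\}$. This set lies in a capped slab once $|\theta-\theta'|\ge2r/s$, which gives condition 2.
\end{ex}

\begin{ex}\label{x:nor}\normalfont
(Location and scatter) For $F_\theta=N(\lambda,\Sigma)$ on $\mathbb R^d$, we may take $\kappa=d$. Put the cap $0$ on the complement of the ellipsoid $\{|\Sigma^{-1/2}(x-\lambda)|\le r\}$. Put the cap $d$ on every slab $\{|v^\top x-b|\le s\sqrt{v^\top\Sigma v}\}$ with $v\ne0$ and $b\in\mathbb R$. Almost surely no $d+1$ observations lie on a hyperplane. By affine invariance, condition 1 holds for large $r$ and small $s$, uniformly in $\theta$.

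Suppose that a measure of mass above $d$ obeys the caps of $(\lambda,\Sigma)$ and $(\lambda',\Sigma')$. Then the two ellipsoids meet, and neither lies in a capped slab of the other parameter. So the eigenvalues of $\Sigma^{-1}\Sigma'$ lie in $[s^2/r^2,r^2/s^2]$, and $|\Sigma^{-1/2}(\lambda'-\lambda)|\le r+r^2/s$. By affine invariance and compactness, the overlap is bounded away from zero. This gives condition 2.
\end{ex}

For $L=1$, condition \eqref{e:thr} reduces in these examples to the bounds of \citet{rousseeuw} and \citet{davies}.

\subsection{The Exact Breakdown Point in Regression}
In Example \ref{x:reg}, Theorem \ref{t:fin} says the following. Under \eqref{e:thr}, for every $\beta$ there is a finite radius, independent of $\theta_0$, such that with probability $1-\beta$ no outliers can move all of $T_1,\dots,T_L$ farther than that from $\theta_0$. We now prove the converse.

Given a list estimator, call a clean sample from $F_\theta$ \emph{$r$-vulnerable} if some choice of the added points puts all entries at distance above $r$ from $\theta$.

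\begin{thm}\label{t:exact}
In Example \ref{x:reg}, let $\kappa=p-1$ and $n\ge\kappa\binom{L+1}2$, and suppose that \eqref{e:thr} fails. Put
\[
m_0=\Big\lfloor\frac n{L+1}+\frac{\kappa L}2\Big\rfloor,\qquad q=\mathbb P\big(\mathrm{Bin}(\lfloor m_0/\kappa\rfloor,2^{-p})\ge L\big).
\]
Then every list estimator of length $L$ satisfies, for every $r<\infty$,
\[
\sup_\theta\mathbb P_\theta(\text{the clean sample is $r$-vulnerable})\ge\frac q{L+1}.
\]
Here $q>0$, and $q\to1$ as $n\to\infty$ with $p$ and $L$ fixed.
\end{thm}
\begin{proof}
The hypotheses give $m\le m_0$ and $\kappa L\le m_0\le n$. The claims about $q$ follow. If a sample of size $m_0$ is vulnerable, then so are its first $m$ points, because the others can be added as outliers. So we may assume $m=m_0$. We construct $L+1$ clean samples, any two of which share $\kappa$ points.

\textbf{Shared batches.} Let $g_0,\dots,g_L$ be independent and uniform on the unit ball of $\mathbb R^p$, and let $\theta_i=\Lambda g_i$ with $\Lambda>0$. The span of $\kappa$ independent standard normal vectors is a hyperplane whose normal line is uniformly distributed. Independently for each pair $\{i,j\}$, draw $\kappa$ design vectors from their conditional law given that this line is spanned by $g_i-g_j$. Give each such vector $z$ the response
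\[
y=\theta_i^\top z+\xi=\theta_j^\top z+\xi,
\]
with a fresh standard normal error $\xi$. Call this batch $Y_{ij}=Y_{ji}$.

Given $g_i$, the $L$ batches $Y_{ij}$, $j\ne i$, are independent with a common law $Q_i$. The unit ball lies in the ball of radius $2$ about $g_i$. So the line spanned by $g_j-g_i$ has conditional density at most $2^p$ with respect to the uniform law. Hence $Q_i\le2^pF_{\theta_i}^{\otimes\kappa}$, and there is a distribution $Q_i'$ with
\begin{equation}\label{e:mix}
F_{\theta_i}^{\otimes\kappa}=2^{-p}Q_i+(1-2^{-p})Q_i'.
\end{equation}

\textbf{Clean samples.} Independently toss $\lfloor m_0/\kappa\rfloor$ coins, each showing heads with probability $2^{-p}$. Use the same coins for all $i$, and build the sample $Z_i$ one batch per coin. At a tail, draw a fresh batch from $Q_i'$. At a head, take the next batch $Y_{ij}$ not yet used in $Z_i$, or a fresh batch from $Q_i$ if none is left. Complete $Z_i$ to size $m_0$ with fresh draws from $F_{\theta_i}$. By \eqref{e:mix}, the law of $Z_i$ given $g_i$ is exactly $F_{\theta_i}^{\otimes m_0}$.

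\textbf{A common data set.} With probability $q$ there are at least $L$ heads. Each $Y_{ij}$ then occurs in both $Z_i$ and $Z_j$. So all the samples fit in a data set of size
\[
(L+1)m_0-\kappa\binom{L+1}2\le n,
\]
which we pad to size $n$. This data set is a contamination of every $Z_i$. If the $\theta_i$ are more than $2r$ apart, the $L$ entries computed from it miss some $\theta_i$ by more than $r$, and that $Z_i$ is vulnerable. Therefore
\[
(L+1)\sup_\theta\mathbb P_\theta(\text{$r$-vulnerable})\ge q-\mathbb P\Big(\min_{i\ne j}|g_i-g_j|\le2r/\Lambda\Big).
\]
Let $\Lambda\to\infty$.
\end{proof}

Thus one ranked sequence has the exact optimal breakdown point for every length $L$ with $n\ge\kappa\binom{L+1}2$.

The theorem also shows that the general correction $VL/n$ has the right order. Sets defined by one polynomial inequality of bounded degree in $k$ real parameters have VC dimension $O(k)$ \citep{gj}. So we may take $V=O(p)$ in this model.

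\section{Conclusion}
The bound $1/2$ for the $t$-functional is the first term of the sequence $L/(L+1)$, and a single ranking attains every term under arbitrary contamination. In finite samples the loss is at most $\kappa L/(2n)$, and in normal regression this value is exact.

Our results concern added outliers and the sample version of Section \ref{s:fin}. They do not cover the kernel plug-in estimator, and they make no claim of computational efficiency. We have not determined whether the threshold of Example \ref{x:nor} is exact for $L\ge2$. The case $n<\kappa\binom{L+1}2$ of the regression problem is also left open.

\appendix
\section*{Appendices}
\section{Proofs from Section 3}\label{a1}
\begin{proof}[Proof of Lemma \ref{l:phi}]
We may assume $x>0$. With $\vartheta=\tan^{-1}(1/x)$,
\[
\frac{d\log\phi(x)}{d\log x}=1-\frac{\sin2\vartheta}{2\vartheta}.
\]
This quantity decreases in $x$, and equals $1-2/\pi>1/3$ at $x=1$. So $\phi(sx)\le s^{1/3}\phi(x)$ for $s,x\le1$, which gives the second inequality.

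The same monotonicity gives $\phi(x)/\phi((1+\gamma)x)\le\phi(1)/\phi(1+\gamma)$. The right side is convex in $\gamma$, because $\phi$ is positive and concave. It equals $1$ at $\gamma=0$, and $\pi/(8\tan^{-1}\frac12)<0.85<\frac67$ at $\gamma=1$. Hence it is at most $1-\gamma/7$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:cut}]
Take a supporting line at $2$, so that $N(u)\le a+su$ with $a,s\ge0$ and $N(2)=a+2s$. The mean of $\nu$ conditioned on $(x,\infty)$ increases with $x$. At $x=1$ it equals $\frac12/(\frac\pi4-\frac12)<2$. Therefore
\[
\int N\,d\nu\le\int_0^xu\,\nu(du)+\int_x^\infty(a+su)\,\nu(du)\le\int_0^xu\,\nu(du)+N(2)\,\nu((x,\infty)).
\]
Compare this with $\phi(x)=\int_0^xu\,\nu(du)+x\,\nu((x,\infty))$.
\end{proof}

\section{Proofs from Section \ref{s:fin}}\label{a2}
We use Sauer's lemma: $\B$ cuts out at most $(N+1)^V$ subsets of any $N$ points.

\begin{proof}[Proof of Lemma \ref{l:vc}]
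This is the usual second-sample argument. Let $k=V+1$, $0<\eta\le1/4$ and $N=\lfloor k/(2\eta)\rfloor\ge2k$. Draw $X_1,\dots,X_N$ independently from $F_\theta$. Let $G$ be the event that some $B\in\B$ with $F_\theta(B)\le\eta$ contains $X_1,\dots,X_k$.

Condition on $X_1,\dots,X_k$ in $G$, and fix such a set $B$. By Markov's inequality, with probability at least $1/2$ it contains at most $k$ of the other points. In that case $\{1,\dots,k\}$ lies in a set of at most $2k$ indices cut out by $\B$. By exchangeability,
\[
\mathbb P(G)\le2(N+1)^V\binom{2k}k\Big/\binom Nk\le2(N+1)^V(2k/N)^{V+1}.
\]
This tends to zero with $\eta$. Choose $\eta$ so that $\binom nk$ times the right side is at most $\beta/2$. Put $k_\theta(B)=V$ for every $B\in\B$ with $F_\theta(B)\le\eta$. A union bound gives condition 1 of Definition \ref{d:cap}.

If $\omega(\theta,\theta')\le\eta$, the set $B=\{f_{\theta'}>f_\theta\}$ has $F_\theta(B)\le\eta$ and $F_{\theta'}(B^c)\le\eta$. A measure obeying both families of caps therefore has mass at most $2V$.
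\end{proof}

\begin{proof}[Proof of Lemma \ref{l:good}]
Let $P=F_{\theta_0}$, and let $P_m=I/\alpha$ be the empirical distribution of the clean sample. We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{bbl}. They state that if $z^2\ge\frac4m(V\log(2m+1)+\log(4/\beta'))$, then each of the bounds
\[
P_m(B)-P(B)\le z\sqrt{P_m(B)},\qquad P(B)-P_m(B)\le z\sqrt{P(B)}
\]
holds for all $B\in\B$ with probability at least $1-\beta'$.

Take $\beta'=\beta/4$ and $z=\delta/\sqrt\alpha$, and write $y=P(B)$. The first bound gives $P_m(B)\le y+z\sqrt y+z^2$. The second, applied to $B^c$, gives $P_m(B)\le y+z\sqrt{1-y}$. Multiplying by $\alpha$, we see that $I(B)$ is at most the first term of \eqref{e:env} with $u=\alpha$. Since $m\le n$, the caps hold with probability at least $1-\beta/2$. Let $E$ be the intersection of these three events.
\end{proof}

\end{document}
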